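# Stochastic Constrained DRO with a Complexity Independent of Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kullback–Leibler (KL) constrained distributionally robust optimization (DRO) can be solved at a cost independent of the sample size, but the general guarantees grow exponentially in the inverse of the smallest allowed temperature. We remove this dependence for losses with a regular upper tail, and determine the resulting oracle complexity up to logarithmic factors. The exponent of $1/\epsilon$ turns out to depend on the radius $\rho$. For losses with a monotone hazard rate, let $\gamma>1$ solve $\gamma-1-\log\gamma=\rho$. The complexity is $\widetilde\Theta(\epsilon^{-2-\max\{2,\gamma\}})$ for weakly convex losses and $\widetilde\Theta(\epsilon^{-\max\{2,\gamma\}})$ for convex losses. For convex losses that are Lipschitz in an arbitrary norm on $\mathbb R^d$, it is $\widetilde\Theta(\epsilon^{-2}+d\epsilon^{-\gamma})$. In that setting DRO is easier than minimizing the expected loss when $\rho<1-\log2$, and harder when $\rho>1-\log 2$. Analogous results hold for tail classes that cover hinge, logistic and squared losses under standard data models. The algorithms use one sample per iteration, and the lower bounds hold for all randomized algorithms.

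## 1 Introduction

DRO trains a model against the worst reweighting of its data, and large applications call for algorithms that process only a few samples at a time. We study the KL-constrained problem

$$\min_{w\in\mathcal W}\ \Phi(w):=\sup_{Q:\ \mathrm{KL}(Q\|P)\le\rho}\ \mathbb E_Q\,\ell(w,\xi)-\lambda_0\mathrm{KL}(Q\|P),\tag{1}$$

where $P$ is the data distribution, $\rho>0$ is the radius and $\lambda_0\ge0$ is a smoothing constant. By duality, (1) amounts to minimizing

$$F(w,\lambda)=\lambda\log\mathbb E\,e^{\ell(w,\xi)/\lambda}+(\lambda-\lambda_0)\rho\tag{2}$$

over the model $w$ and a temperature $\lambda\ge\lambda_0$.

Qi et al. (2023) solved (2) with a constant batch size and a complexity independent of the sample size. They argued that the constraint is preferable to a KL penalty because the temperature is then learned. Their bounds do not reflect this advantage. For losses bounded by $C$, the bounds contain a factor $e^{\Theta(C/\lambda_0)}$, just as for a fixed temperature $\lambda_0$, and their experiments use $\lambda_0=10^{-3}$. This leads to the following question.

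> *Can learning the temperature remove the exponential cost of KL-DRO, and if so, what is the true complexity?*

Some condition on the tail is needed, because an unseen rare event can dominate (1). We impose a scale-free condition on the shape of the upper tail. Its basic case is a monotone hazard rate, which holds for every concave function of log-concave data. In this case define $\gamma>1$ by

$$\gamma-1-\log\gamma=\rho.$$

We answer the question with (i) single-sample algorithms whose complexity is polynomial and free of $\lambda_0$; (ii) matching lower bounds, which show that $\gamma$ is the right exponent; and (iii) a proof that at a fixed temperature no finite number of samples suffices on the same class. Table 1 lists the bounds. They change form at $\gamma=2$, that is, at $\rho_c=1-\log2\approx0.307$. The radii $0.1$, $0.5$ and $1$ used by Qi et al. give $\gamma\approx1.52$, $2.36$ and $3.15$.

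There are three difficulties. First, the constraint bounds only $\mathbb E[q\log q]$ for the worst-case density $q$, and this alone controls no higher moment. We show that, together with the shape condition, it forces $q$ below a Pareto variable of a sharp index.

Second, this bound fails when the current temperature is too low. We therefore damp each sample's weight so that the analysis involves only the variance of a comparison weight of our choice.

Third, the usual non-convex stochastic lower bounds add noise to a gradient oracle. We need actual losses, each Lipschitz and weakly convex, with a prescribed tail. We construct a chain in which only tail samples reveal the next direction.

**Table 1.** Oracle complexity of KL-constrained DRO. The results of this work use Assumption 2.

| Setting | Reference | Losses | Complexity |
|---|---|---|---|
| Non-convex | Qi et al. (2023) | bounded, smooth | $e^{O(C/\lambda_0)}\,\widetilde O(\epsilon^{-3})$ |
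| | Theorems 1, 4 | weakly convex | $\widetilde\Theta(\epsilon^{-2-\max\{2,\gamma\}})$ |
| Convex | Qi et al. (2023) | bounded, smooth | $e^{O(C/\lambda_0)}\,O(\epsilon^{-2})$ |
| | Levy et al. (2020) | Lipschitz inverse CDF | $O(\epsilon^{-3})$ |
| | Theorems 2, 4 | Euclidean Lipschitz | $\widetilde\Theta(\epsilon^{-\max\{2,\gamma\}})$ |
| | Theorems 3, 4 | Lipschitz in any norm | $\widetilde\Theta(\epsilon^{-2}+d\epsilon^{-\gamma})$ |

## 2 Related Work

**Constrained DRO.** On $n$ data points, the methods of Namkoong and Duchi (2016) and Carmon and Hausler (2022) have complexity at least linear in $n$. Levy et al. (2020) obtain a polynomial bound independent of $n$ when the inverse CDF of the loss is Lipschitz. That condition excludes Gaussian and exponential tails. For Cressie–Read divergences, Duchi and Namkoong (2021) found statistical rates whose exponent depends on the divergence but not on the radius. Aigner-Horev et al. (2026) observe that rare events may make KL rates non-polynomial.

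**Regularized DRO.** At a fixed temperature, Fagan and Iyengar (2018) stabilize the dual formulation by implicit steps, Gladin et al. (2025) truncate the exponential, and Wei et al. (2026) use a proximal mirror step. Our damping combines the implicit-step idea (see also Asi and Duchi, 2019) with truncation. Wei et al. measure difficulty by the second moment of the normalized weights. In our class this moment can be infinite even at the optimal temperature. That exponential averages have finite variance on only half of their range is well known (Rohwer et al., 2015).

**Optimization Tools.** We use the proximal outer loop of Davis and Grimmer (2019) and the online Newton step of Hazan et al. (2007). The non-convex lower bound uses hidden coordinates and random rotations (Nemirovsky and Yudin, 1983; Carmon et al., 2020; Arjevani et al., 2023). Its $\epsilon^{-4}$ part is a bounded-domain version of a result of Li and Pan (2026). For $\gamma>2$, our dimension-free exponents agree with those for gradient noise with a moment of order $\gamma/(\gamma-1)$ (Nemirovsky and Yudin, 1983; Zhang et al., 2020). Here the gradients are light-tailed, and the radius alone creates this effect.

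## 3 Preliminaries

**Notations:** $Z$ is a standard exponential variable. Let $\phi(q)=q\log q-q+1$ and $D(q)=\mathbb E\phi(q)$. If $q$ is a density with respect to $P$, then $D(q)$ is its KL divergence. The *$b$-tilt* of a variable $X$ is the density $e^{bX}/\mathbb Ee^{bX}$. We write $\Pi$ for Euclidean projection.

**Assumption 1.**

- (a) $\mathcal W$ is a closed convex subset of the Euclidean unit ball.
- (b) Each $\ell(\cdot,\xi)+\frac L2\|\cdot\|^2$ is convex, with $L=1/4$ in the non-convex setting and $L=0$ in the convex setting.
- (c) The Lipschitz constant of $\ell(\cdot,\xi)$ and the norms of the returned subgradients are at most $G(\xi)$, where $\mathbb Ee^{G}\le3$.
- (d) $\mathbb E|\ell(w,\xi)|\le1$ for all $w\in\mathcal W$.

The numerical values are normalizations obtained by rescaling $w$ and $\ell$. The losses need not be bounded or smooth. We take $0<\lambda_0\le1$. The convex results also cover $\lambda_0=0$, since replacing it by $\epsilon$ changes $\Phi$ by at most $\rho\epsilon$.

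A *reference tail* is a variable $Y=y(Z)$, where $y$ is convex, $0\le y(t)\le t$, and $y(t)=t-O(\log t)$ as $t\to\infty$. Let $K(b)$ be the divergence of the $b$-tilt of $Y$. We require $K(\theta)=\rho$ for some $\theta\in(0,1)$, and set

$$\gamma=\frac1{1-\theta},\qquad \Gamma=\max\{2,\gamma\}.$$

Thus $1/\theta$ is the optimal temperature for the loss $Y$.

**Assumption 2.** For each $w\in\mathcal W$, the loss $\ell(w,\xi)$ has the law of $h(Z)$, where $h$ is nondecreasing and $h(t)=\chi(y(t))$ whenever $y(t)>0$, for some concave $\chi$. Both $h$ and $\chi$ may depend on $w$.

After enlarging the probability space, we may write $\ell(w,\xi)=h(Z)$ for any given $w$.

**Remark:** Assumption 2 says that the upper tail is no more skewed than that of $Y$, in the order of van Zwet (1964). It is invariant under shifts and positive scalings. The following references work for every $\rho$.

| $Y$ | Equation for $\gamma$ | Radius at which $\gamma=2$ |
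|---|---|---|
| $Z$ | $\gamma-1-\log\gamma=\rho$ | $1-\log2$ |
| $(Z-\log\frac1\alpha)_+$ | $\frac{\alpha\gamma(\gamma-1)}{1+\alpha(\gamma-1)}-\log(1+\alpha(\gamma-1))=\rho$ | $\frac{2\alpha}{1+\alpha}-\log(1+\alpha)$ |
| $\frac12\mathcal N(0,1)^2$ | $\gamma-1-\log\gamma=2\rho$ | $\frac12(1-\log2)$ |

The first row covers losses with a log-concave survival function, that is, a monotone hazard rate. By Prékopa (1973), this holds when $\xi$ is log-concave and $\ell(w,\cdot)$ is concave. Such losses satisfy Assumption 2 for every reference. The third row covers least squares with centered Gaussian data.

The second row restricts only the top $\alpha$-fraction of the losses. It covers the hinge loss of a log-concave margin, provided the loss is positive with probability at least $\alpha$. It also covers the logistic loss of a margin $\mathcal N(m,s^2)$ with $m\le ks$, for $\alpha=\Pr(\mathcal N(0,1)>\max\{2,2k\})$. Indeed, let $R$ be the standard normal hazard rate. At a standardized level $t\ge\max\{2,2k\}$, the log-hazard of the loss has derivative $R(t)-t-s/(1+e^{st-m})\ge(t+2/t)^{-1}-2/(3t)\ge0$.

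Throughout, constants in $O(\cdot)$ and $\lesssim$ depend only on $\rho$ and $Y$, and $\epsilon$ is below a threshold that depends only on them. Tildes hide logarithmic factors. **No constant depends on $\lambda_0$.**

The next lemma is the source of the exponent $\gamma$.

**Lemma 1.** *There are constants $A\ge1$ and $c_0>0$ with the following property. Let $X=h(Z)$ be as in Assumption 2. Let $q^\circ=e^{(X-\nu)/\lambda}$ and $q=\min\{q^\circ,M\}$, where $\lambda>0$, $\nu\in\mathbb R$ and $A\le M\le\infty$. If $|\mathbb Eq-1|\le r$ and $D(q)\le\rho+r$ for some $r\in[0,c_0]$, then*

$$q^\circ\le A\exp\{(\theta+Ar+AM^{-c_0})Z\}.$$

In particular, every feasible tilt is at most $Ae^{\theta Z}$, however low its temperature.

Let $\bar F$ equal $F$ on $\mathcal W\times[\lambda_0,\infty)$ and $+\infty$ elsewhere, and let $\hat\partial$ denote the regular subdifferential.

**Definition 1 (Near Stationarity).** A pair $(w,\lambda)$ is *$\epsilon$-nearly stationary* if it is within distance $\epsilon$ of a point $z$ with $\operatorname{dist}(0,\hat\partial\bar F(z))\le\epsilon$.

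This is the criterion of Qi et al., with the usual relaxation for non-smooth losses.

**Definition 2 (Oracle Complexity).** An oracle call returns the value and a subgradient of $\ell(\cdot,\xi)$ at a chosen point of $\mathcal W$. Each independent sample may be used for at most two calls, as in Qi et al. The *complexity* of a class is the least number of calls with which a randomized algorithm succeeds with probability $2/3$ on every instance. Success means $\epsilon$-near stationarity in the non-convex setting and $\Phi(w)-\inf\Phi\le\epsilon$ in the convex setting.

## 4 Stochastic Constrained DRO with Non-convex Losses

### 4.1 Basic Algorithm: DCDRO

Set $\iota=\log(1/\epsilon)$ and $M=\epsilon^{1-\Gamma}$. We add a scalar normalizer $\nu$ and work with $x=(w,\lambda,\nu)$ in $\mathcal X=\mathcal W\times[\lambda_0,\infty)\times\mathbb R$. The Lagrangian of one sample with weight $q\ge0$ is

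$$\mathcal L(x,q;\xi)=q\,(\ell(w,\xi)-\nu)-\lambda\phi(q)+\nu+(\lambda-\lambda_0)\rho.$$

For a center $c=(w_c,\lambda_c,\nu_c)$, let $\mathcal L_c$ be the same expression with the convex loss $\ell_c=\ell+\frac L2\|w-w_c\|^2$. Our damped method for constrained DRO is as follows.

**Algorithm 1: DCDRO$(c,\eta,T,\mu)$.** Set $x_1=c$. For $t=1,\dots,T$:

1. Draw $\xi_t$. Compute $\ell_c(w_t,\xi_t)$ and a subgradient $v_t$. Let $\Lambda_t=\|v_t\|^2+1+\log^2M$.
2. Let $q_t$ maximize $\mathcal L_c(x_t,q;\xi_t)-\frac\eta2\Lambda_tq^2$ over $q\in[0,M]$.
3. Let $g_t=(q_tv_t,\ \rho-\phi(q_t),\ 1-q_t)$.
4. Let $x_{t+1}=\Pi_{\mathcal X}\big[(x_t-\eta g_t+\eta\mu c)/(1+\eta\mu)\big]$.

Return $\bar x=\frac1T\sum_{t=1}^Tx_t$.

Step 2 solves the scalar equation $\lambda_t\log q+\eta\Lambda_tq=\ell_c(w_t,\xi_t)-\nu_t$ and caps the root at $M$. An iteration uses one oracle call, one projection and $O(d)$ memory.

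### 4.2 Restarted DCDRO

**Algorithm 2.** Set $c^1=(w_1,1,0)$ for any $w_1\in\mathcal W$. For $k=1,\dots,\lceil\epsilon^{-2}\rceil$, let $c^{k+1}=\mathrm{DCDRO}(c^k,\eta,T,1)$. Return the $(w,\lambda)$-part of $c^k$ for a uniformly random $k$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\eta=\epsilon/(M\iota^3)$ and $T=\lceil200/\eta\rceil$. Then Algorithm 2 makes $O(\epsilon^{-2-\Gamma}\iota^3)$ calls, and its output is $O(\epsilon\iota)$-nearly stationary with probability at least $0.9$.*

**Remark:** When $\gamma\le2$, this is the $\epsilon^{-4}$ rate of the basic algorithm of Qi et al., up to logarithms, without the exponential factor and without smoothness.

## 5 Stochastic Algorithms for Convex Problems

### 5.1 DCDRO for Convex Problems

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $L=0$. Run DCDRO with $c=(w_1,1,0)$, $\mu=0$, $\eta=1/(M\iota^3)$ and $T=\lceil\epsilon^{-\Gamma}\iota^3\rceil$. Then $\mathbb E\Phi(\bar w)-\inf\Phi=O(\epsilon)$.*

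### 5.2 A Newton Variant for Arbitrary Norms

Exponents $\gamma<2$ become visible outside Euclidean geometry.

**Assumption 3.** $\mathcal W\subset\mathbb R^d$ is compact and convex, the losses are convex, and Assumption 1(d) holds. Every returned subgradient $v$ satisfies $|\langle v,w-w'\rangle|\le1$ for all $w,w'\in\mathcal W$.

By John's theorem, we may choose affine coordinates in which $\mathcal W$ lies in the unit ball and $\|v\|\le d$.

**Algorithm 3.** Set $\eta=1/(M\iota^3)$, $\kappa=\epsilon^{\gamma-1}/\iota^3$, $H_0=\operatorname{diag}(I_d,8/\eta,8/\eta)$ and $x_1=(w_1,1,0)$. For $t=1,\dots,T$:

1. Draw $\xi_t$ and compute $\ell(w_t,\xi_t)$ and $v_t$.
2. Let $q_t$ maximize $\mathcal L(x_t,q;\xi_t)-\frac\eta2q^2$ over $q\in[0,2\epsilon^{1-\gamma}]$, and define $g_t$ as in Algorithm 1.
3. Let $\tilde g_t=q_t(v_t,-\log q_t,-1)$ and $H_t=H_{t-1}+2\kappa\tilde g_t\tilde g_t^\top$.
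4. Let $x_{t+1}$ be the $H_t$-norm projection of $x_t-H_t^{-1}g_t$ onto $\mathcal W\times[\lambda_0,\iota]\times[-\iota,\iota]$.

Return $\bar w=\frac1T\sum_{t=1}^Tw_t$.

**Theorem 3.** *Under Assumptions 2 and 3, Algorithm 3 attains $\mathbb E\Phi(\bar w)-\inf\Phi=O(\epsilon)$ with $T=\widetilde O(\epsilon^{-2}+d\epsilon^{-\gamma})$.*

**Remark:** Minimizing $\mathbb E\ell(w,\xi)$ on the same class takes $\Omega(d\epsilon^{-2})$ samples (Appendix D.2). So for $\gamma<2$ and large $d$, the robust problem is polynomially easier. The exponential weights supply curvature that absorbs the gradient noise, apart from one scalar term in the temperature coordinate.

## 6 Lower Bounds

**Theorem 4.** *Fix $\rho$ and a reference tail, and let $\lambda_0$ be at most a sufficiently small constant. Under Assumption 2, the complexity is*

- *(a) $\widetilde\Omega(\epsilon^{-2-\Gamma})$ under Assumption 1 in the non-convex setting;*
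- *(b) $\widetilde\Omega(\epsilon^{-\Gamma})$ under Assumption 1 in the convex setting, already for $d=1$;*
- *(c) $\widetilde\Omega(\epsilon^{-2}+d\epsilon^{-\gamma})$ under Assumption 3, for every $d$.*

*Parts (b) and (c) allow $\lambda_0=0$, and hold even if each sample reveals its whole loss function.*

**Remark:** Theorems 1–3 are therefore optimal up to logarithmic factors. The next result shows that neither the constraint nor the tail condition can be dropped.

**Proposition 1.** *Consider convex losses satisfying Assumption 1 with $d=1$.*

- *(a) Let $\lambda_0\le1/2$ and $C\ge1$. Minimizing the regularized objective $\lambda_0\log\mathbb Ee^{\ell/\lambda_0}$ to accuracy $\lambda_0/100$ takes $\Omega(e^{C/(2\lambda_0)})$ samples, even for losses in $[0,C]$ with a monotone hazard rate. As $C$ is arbitrary, no finite budget suffices under Assumptions 1 and 2.*
- *(b) Without Assumption 2, problem (1) with $\lambda_0=0$ takes $\Omega(e^{\rho/(4\epsilon)})$ samples.*

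## 7 Conclusions

For losses with regular tails, learning the temperature makes KL-DRO polynomially solvable, and the radius determines the exponent. Assumption 2 concerns the population, so our one-pass algorithms solve the population problem rather than its empirical version. The lower bounds concern whole tail classes, and particular models may be easier. Theorem 4(a) uses non-smooth losses. The best rate independent of $\lambda_0$ for smooth non-convex losses is not determined here.

## A Preliminary Lemmas

Fix $\theta_1\in(\theta,1)$. We use three facts. First, if $m=\mathbb Eq>0$, then

$$D(q)=mD(q/m)+\phi(m).\tag{3}$$

Second, let $q_1,q_2$ be densities with $\log q_2$ bounded. If $q_2$ and $q_1/q_2$ are nondecreasing functions of $Z$, then

$$D(q_1)\ge\mathbb E[q_1\log q_2]\ge D(q_2).\tag{4}$$

These are Gibbs' inequality and Chebyshev's association inequality under $q_2P$.

Third, let $K_u(b)$ be the divergence of the $b$-tilt of $\min\{Y,u\}$. Since $0\le Y\le Z$, there is $c_1>0$ such that, uniformly in $b\in[0,\theta_1]$,

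$$|K_u(b)-K(b)|\lesssim\mathbb E[(1+Z)e^{\theta_1Z};Z>u]\lesssim e^{-c_1u}.\tag{5}$$

### A.1 Proof of Lemma 1

For $u>0$, let $k(u)=(\chi(u)-\nu)/\lambda$ and $\bar k=\min\{k,\log M\}$. Both functions are concave and nondecreasing. Let $\beta(u)$ be the left derivative of $\bar k$ at $u$, and put $b=\min\{\beta(u),\theta_1\}$.

The slope of $\bar k$ on $(0,u]$ is at least $b$. As $h$ is nondecreasing and $y$ is continuous, $q\,e^{-b\min\{Y,u\}}$ is a nondecreasing function of $Z$. By (3) and (4),

$$K_u(b)\le D(q/\mathbb Eq)\le\frac{\rho+r}{1-r}.$$

So (5) gives $K(b)-K(\theta)\lesssim r+e^{-c_1u}$. The derivative $K'(b)$ is $b$ times the variance of $Y$ under its $b$-tilt, which is bounded away from zero on $[\theta,\theta_1]$. Hence $b\le\theta+O(r+e^{-c_1u})$. For small $r$ and $u$ at least a constant $u_0$, this bound is below $\theta_1$. Therefore

$$\beta(u)\le\theta+O(r+e^{-c_1u})<1\qquad(u\ge u_0).\tag{6}$$

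Markov's inequality gives $e^{\bar k(u_0)}\le2/\Pr(Y\ge u_0)$. Integrating (6), and using monotonicity on $\{Y\le u_0\}$, we obtain $q\lesssim e^{(\theta+O(r))Y}$. This proves the case $M=\infty$.

For large finite $M$, the same bound gives $\bar k(u_1)<\log M$ at $u_1=\frac12\log M$. Thus $q^\circ=q$ on $\{Y\le u_1\}$. By concavity, the slope of $k$ beyond $u_1$ is at most $\beta(u_1)\le\theta+O(r+M^{-c_1/2})$. The lemma follows because $Y\le Z$. ∎

### A.2 Technical Lemmas

Define the envelope $U=A\gamma\exp\{(1-1/\Gamma+1/\iota)Z\}$.

**Lemma 2.** *For any joint law of $Z$ and $G\ge0$ with $\mathbb Ee^G\le3$,*

$$\mathbb E[\min\{U,M\}^2(G^2+\iota^2)]\lesssim M\epsilon\iota^3,\qquad\mathbb E[U(1+Z+G);U>M]\lesssim\epsilon\iota,\qquad\mathbb E[UG]\lesssim1.$$

*Proof.* We have $\Pr(G>t)\le3e^{-t}$. By the Hardy–Littlewood rearrangement inequality, we may replace $G$ by $Z+\log3$.

View $U$ as a function $U(t)$. It reaches $M$ at $\tau=\Gamma\iota+O(1)$, so $Me^{-\tau}\lesssim\epsilon$. For $t\le\tau$ we have $U(t)^2e^{-t}\lesssim e^{(1-2/\Gamma)\tau}\lesssim M\epsilon$. For $t>\tau$ we have $M^2e^{-t}\lesssim M\epsilon e^{-(t-\tau)}$ and $U(t)e^{-t}\lesssim\epsilon e^{-(t-\tau)/(2\Gamma)}$. For all $t$ we have $U(t)e^{-t}\lesssim e^{-t/(2\Gamma)}$. Integration gives the three bounds. ∎

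**Lemma 3.** *Suppose Assumptions 1(d) and 2 hold, and let $w\in\mathcal W$.*

- *(a) There is $x_w=(w,\lambda_w,\nu_w)\in\mathcal X$ with $\lambda_w,|\nu_w|=O(1)$ and $\mathbb E\sup_{q\ge0}\mathcal L(x_w,q;\xi)=\Phi(w)=O(1)$.*
- *(b) There is a weight $0\le p_w\le\min\{U,\epsilon^{1-\gamma}\}$ such that $\mathbb E\mathcal L((w,\lambda,\nu),p_w;\xi)\ge\Phi(w)-O(\epsilon)$ for all $\lambda\ge\lambda_0$ and all $\nu$.*

*Proof.* Write $X=\ell(w,\xi)=h(Z)$, and fix $t_0$ with $y(t_0)>0$. Markov's inequality gives $|h(t_0)|,|h(t_0+1)|=O(1)$. Since $\chi$ is concave and $y$ is 1-Lipschitz, $h$ is $O(1)$-Lipschitz on $[t_0+1,\infty)$. In particular, $X\lesssim1+Z$.

(a) Let $b_*$ be the supremum of all $b\in(0,1/\lambda_0]$ for which the $b$-tilt of $X$ exists and has divergence at most $\rho$. This set is nonempty, because the divergence tends to zero as $b\downarrow0$. For each such $b$, Lemma 1 bounds the tilt by $Ae^{\theta Z}$, so $\mathbb Ee^{bX/\theta_1}<\infty$. Hence $b_*$ is interior to the domain of the moment generating function. By continuity, the $b_*$-tilt $q$ satisfies $D(q)\le\rho$, with equality unless $b_*=1/\lambda_0$.

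Set $\lambda_w=1/b_*$ and $\nu_w=\lambda_w\log\mathbb Ee^{X/\lambda_w}$. Then

$$-1\le\nu_w=\mathbb E[qX]-\lambda_wD(q),\qquad \mathbb E[qX]\lesssim\mathbb E[e^{\theta Z}(1+Z)]\lesssim1.$$

This bounds $\nu_w$. It also bounds $\lambda_w$, since either $D(q)=\rho$ or $\lambda_w=\lambda_0$.

For every density $p$ and every $x=(w,\lambda,\nu)\in\mathcal X$,

$$\mathbb E\mathcal L(x,p;\xi)=\mathbb E[pX]-\lambda_0D(p)+(\lambda-\lambda_0)(\rho-D(p)).\tag{7}$$

The last term is nonnegative for feasible $p$ and vanishes at $(x_w,q)$. Moreover, $q$ maximizes $\mathcal L(x_w,\cdot\,;\xi)$ pointwise. So $q$ attains $\Phi(w)$, and (a) follows.

(b) Define $\tau$ by $A\gamma e^{\theta\tau}=\epsilon^{1-\gamma}$, so that $\tau=\gamma\iota-O(1)$. Let $p_w=\mathbb E[q\mid\min\{Z,\tau\}]$. It is a density bounded by $A\gamma e^{\theta\min\{Z,\tau\}}$, and $D(p_w)\le D(q)$ by Jensen's inequality. Also,

$$\mathbb E[(q-p_w)X]\le\mathbb E[q\,(h(Z)-h(\tau));Z\ge\tau]\lesssim e^{-\tau/\gamma}\lesssim\epsilon.$$

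Now apply (7). ∎

## B Proofs in Section 4

### B.1 Technical Lemma

Let $\Psi_c(x)=\mathbb E\max_{0\le q\le M}\mathcal L_c(x,q;\xi)$ and $\mathcal R(x)=\frac\mu2\|x-c\|^2$.

**Lemma 4.** *For any fixed $x\in\mathcal X$ and any random weights $p_t\in[0,M]$, Algorithm 1 satisfies*

$$\frac1T\sum_t\mathbb E[\mathcal L_c(x_t,p_t;\xi_t)+\mathcal R(x_t)]\le\Psi_c(x)+\mathcal R(x)+\frac{\|x-c\|^2}{2\eta T}+\frac\eta{2T}\sum_t\mathbb E[\rho^2+2+\Lambda_tp_t^2].$$

*Proof.* The point $x_{t+1}$ minimizes $\langle g_t,\cdot\rangle+\mathcal R+\frac1{2\eta}\|\cdot-x_t\|^2$ over $\mathcal X$. Strong convexity and Young's inequality give

$$\langle g_t,x_t-x\rangle+\mathcal R(x_{t+1})-\mathcal R(x)\le\frac{\|x_t-x\|^2-\|x_{t+1}-x\|^2}{2\eta}+\frac\eta2\|g_t\|^2.$$

On $[0,M]$ we have $0\le\phi(q)\le\max\{1,q\log M\}$, so $\|g_t\|^2\le\rho^2+2+\Lambda_tq_t^2$. Convexity of $\mathcal L_c$ in $x$, followed by the choice of $q_t$, gives

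$$\begin{aligned}\langle g_t,x_t-x\rangle-\tfrac\eta2\Lambda_tq_t^2&\ge\mathcal L_c(x_t,q_t;\xi_t)-\tfrac\eta2\Lambda_tq_t^2-\mathcal L_c(x,q_t;\xi_t)\\&\ge\mathcal L_c(x_t,p_t;\xi_t)-\tfrac\eta2\Lambda_tp_t^2-\max_{0\le q\le M}\mathcal L_c(x,q;\xi_t).\end{aligned}$$

Sum over $t$ and take expectations. Since $\mathcal R(x_1)=0$, we have $\sum_t\mathcal R(x_{t+1})\ge\sum_t\mathcal R(x_t)$. ∎

We will also use $\Lambda_t\lesssim G(\xi_t)^2+\iota^2$.

### B.2 Proof of Theorem 1

Fix a center $c$. Let $\hat x=(\hat w,\hat\lambda,\hat\nu)$ minimize $\Psi_c+\frac12\|\cdot-c\|^2$ over $\mathcal X$, with minimum value $\mathcal E(c)$. Put

$$r=\|\hat x-c\|,\qquad q^\circ=e^{(\ell_c(\hat w,\xi)-\hat\nu)/\hat\lambda},\qquad\hat q=\min\{q^\circ,M\},$$

and let $J(x)=\mathbb E\mathcal L_c(x,\hat q;\xi)+\frac12\|x-c\|^2$.

The function $(z,\lambda)\mapsto\max_{0\le q\le M}\{qz-\lambda\phi(q)\}$ is $C^1$ for $\lambda>0$, with bounded gradient. By dominated convergence, $J$ and $\Psi_c+\frac12\|\cdot-c\|^2$ have the same value and directional derivatives at $\hat x$. Hence $\hat x$ minimizes the 1-strongly convex function $J$. Optimality in $\nu$ and $\lambda$ gives

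$$|\mathbb E\hat q-1|\le r,\qquad D(\hat q)\le\rho+r.\tag{8}$$

**Step 1: accuracy of one stage.** If $r\le\sqrt\epsilon$, then (8) and Lemma 1 give $q^\circ\le U$. By Lemma 2, $\eta\,\mathbb E[(G^2+\iota^2)\hat q^2]\lesssim\epsilon^2$.

If $r>\sqrt\epsilon$, use $\mathbb E\hat q^2\le M(1+r)$ and split according to whether $G\le3\log M$. This gives

$$\eta\,\mathbb E[(G^2+\iota^2)\hat q^2]\lesssim\eta M\iota^2(1+r)=\epsilon(1+r)/\iota\le2r^2/\iota.$$

Apply Lemma 4 with $x=\hat x$ and $p_t=\hat q(\xi_t)$. Its left side is at least $J(\hat x)+\frac12\mathbb E\|\bar x-\hat x\|^2$. Since $\eta T\ge200$ and $\eta\le\epsilon^2$, in both cases

$$\mathbb E\|\bar x-\hat x\|^2\le r^2/100+O(\epsilon^2).\tag{9}$$

**Step 2: descent.** Let $c'=\bar x$ and $e=\|\bar x-\hat x\|$. Put $\delta=\frac L2\|\hat w-w_c\|^2$ and $\delta'=\frac L2\|\hat w-w_{c'}\|^2$. As $\mathcal W$ has diameter at most 2, we have $\delta\le r/4$ and $\delta'\le\min\{e/4,e^2/8\}$. By the definition of $\Psi$,

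$$\Psi_{c'}(\hat w,\hat\lambda,\hat\nu-\delta+\delta')=\Psi_c(\hat x)-\delta+\delta'.$$

Using this point in the definition of $\mathcal E(c')$ gives

$$\mathcal E(c')\le\mathcal E(c)-\tfrac12r^2+\tfrac18e^2+\tfrac12\left(\tfrac14r+\tfrac54e\right)^2\le\mathcal E(c)-\tfrac7{16}r^2+2e^2.$$

By (9), $\mathbb E\,\mathcal E(c')\le\mathcal E(c)-0.4r^2+O(\epsilon^2)$. The choice $q=1$ shows that $\mathcal E\ge-1$, and Lemma 3(a) shows that $\mathcal E(c^1)=O(1)$. Summing over the stages gives $\mathbb Er^2=O(\epsilon^2)$ at the returned center. Thus $r=O(\epsilon)$ with probability at least $0.9$.

**Step 3: removing the cap.** Suppose $r=O(\epsilon)$. Then $q^\circ\le U$, and $q^\circ=\hat q$ outside $\{U>M\}$. Let $\tilde q=q^\circ/\mathbb Eq^\circ$. Lemma 2, (8) and (3) give

$$|\mathbb Eq^\circ-1|+\mathbb E[|\tilde q-\hat q|G]+|D(\tilde q)-D(\hat q)|\lesssim\epsilon\iota.\tag{10}$$

Define the weakly convex function

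$$\tilde F(w,\lambda)=\mathbb E[\tilde q\,\ell(w,\xi)]-\lambda D(\tilde q)+(\lambda-\lambda_0)\rho.$$

The Gibbs variational formula gives $\tilde F\le F$, with equality at $z=(\hat w,\hat\lambda)$. By (10), $J(\cdot,\cdot,\hat\nu)-\tilde F$ is an $O(\epsilon\iota)$-Lipschitz function plus a quadratic with bounded Hessian whose gradient at $z$ is $O(r)$. Hence, for a large enough constant $C_1$, the point $z$ minimizes the convex function

$$\tilde F+C_1\|\cdot-z\|^2+C_1\epsilon\iota\|\cdot-z\|$$

over $\mathcal W\times[\lambda_0,\infty)$. By the sum rule, the restriction of $\tilde F$ to this set has a regular subgradient at $z$ of norm at most $C_1\epsilon\iota$. Since $\tilde F$ touches $F$ from below at $z$, this vector lies in $\hat\partial\bar F(z)$. The output is within distance $r$ of $z$. ∎

## C Proofs in Section 5

Fix any $w^*\in\mathcal W$. From Lemma 3, take $x^*=x_{w^*}$, and let $p_t$ be the weight $p_{w_t}$ of the sample $\xi_t$. Note that $p_t\le\epsilon^{1-\gamma}\le M$.

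### C.1 Proof of Theorem 2

Apply Lemma 4 with $x=x^*$. By Lemma 3(b) and convexity of $\Phi$, the left side is at least $\mathbb E\Phi(\bar w)-O(\epsilon)$. By Lemmas 3(a) and 2, the right side is at most

$$\Phi(w^*)+O\big(1/(\eta T)+\eta M\epsilon\iota^3\big)=\Phi(w^*)+O(\epsilon).\qquad∎$$

### C.2 Proof of Theorem 3

Fix $t$, write $q=q_t>0$, and omit $\xi_t$. Let $z=\ell(w_t)-\nu_t-\lambda_t\log q$, the derivative of $\mathcal L(x_t,\cdot)$ at $q$. Then $z\ge\eta q$, with equality unless $q=2\epsilon^{1-\gamma}\ge2p_t$. In either case, concavity gives

$$\mathcal L(x_t,q)-\mathcal L(x_t,p_t)\ge z(q-p_t)\ge\tfrac12zq-\tfrac\eta2p_t^2.\tag{11}$$

Let $\zeta=\langle\tilde g_t,x^*-x_t\rangle/q$ and $R=3\iota(1+|\log q|)$. Then $R\ge\max\{|\zeta|,\lambda^*\}$ and $8qR\le1/\kappa$. For $|u|\le1$,

$$\phi(q(1+u))=\phi(q)+qu\log q+q\phi(1+u),\qquad\phi(1+u)\le u^2.$$

Bounding $\ell(w^*)$ below by its linearization at $w_t$, we get

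$$\mathcal L(x^*,q(1+u))\ge\mathcal L(x_t,q)+\langle g_t,x^*-x_t\rangle+qu(z+\zeta)-\lambda^*qu^2.$$

Take $u=\zeta/(4R)$. The last two terms then sum to at least $q\zeta^2/(8R)-zq/4\ge\kappa(q\zeta)^2-zq/4$. Together with (11) and $z\ge\eta q$, this gives

$$\mathcal L(x_t,p_t)-\sup_{q'\ge0}\mathcal L(x^*,q')\le\langle g_t,x_t-x^*\rangle-\kappa\langle\tilde g_t,x_t-x^*\rangle^2-\tfrac\eta4q_t^2+\tfrac\eta2p_t^2.\tag{12}$$

The projection is nonexpansive in the $H_t$-norm. So the first two terms on the right sum to at most

$$\tfrac12\|x_t-x^*\|_{H_{t-1}}^2-\tfrac12\|x_{t+1}-x^*\|_{H_t}^2+\tfrac12g_t^\top H_t^{-1}g_t.$$

Since $g_t=\tilde g_t+(0,\rho-1+q_t,1)$ and $H_t\succeq H_0$,

$$\tfrac12g_t^\top H_t^{-1}g_t\le\tilde g_t^\top H_t^{-1}\tilde g_t+\tfrac\eta4q_t^2+O(\eta).$$

The terms in $q_t^2$ cancel. Moreover, $2\kappa\,\tilde g_t^\top H_t^{-1}\tilde g_t\le\log(\det H_t/\det H_{t-1})$, and these logarithms sum to $O(d\log(dT/\epsilon))$. Averaging (12) and applying Lemmas 2 and 3 yields

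$$\mathbb E\Phi(\bar w)-\Phi(w^*)\lesssim\epsilon+\frac1{\eta T}+\frac{d\log(dT/\epsilon)}{\kappa T}.$$

This is $O(\epsilon)$ for $T=\widetilde O(\epsilon^{-\Gamma}+d\epsilon^{-\gamma})=\widetilde O(\epsilon^{-2}+d\epsilon^{-\gamma})$. ∎

## D Proofs in Section 6

It suffices to verify Assumptions 1 and 3 up to constant factors, because scaling the loss by a constant changes $\epsilon$ and $\lambda_0$ only by constants.

### D.1 Technical Lemma

Choose $\tau$ large enough that $y$ has slope at least $1/2$ beyond $\tau$, and let $u=y(\tau)$. For $s\in[0,1]$, define

$$V=1-e^{-(Z-\tau)_+},\qquad B=\tfrac14V(1-V),\qquad X_s=\min\{Y,u\}+\tfrac14V+sB.$$

The parameter $s$ has no effect unless $Z>\tau$. Conditionally on that event, $V$ is uniform on $[0,1]$.

**Lemma 5.**

- *(a) $X_s$ satisfies Assumption 2, even if $s$ is random and independent of $Z$.*
- *(b) One can choose $\tau=\gamma\iota-O(\log\iota)$ so that the following holds for every fixed $s$ and every $b>0$. If the $b$-tilt $q$ of $X_s$ has $D(q)\le\rho+\epsilon$, then $b<1$. If also $D(q)\ge\rho-\epsilon$, then $\mathbb E[qB]\ge50\epsilon$.*

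*Proof.* (a) The map $v\mapsto\frac14(v+sv(1-v))$ is concave and increasing from $[0,1]$ onto $[0,\frac14]$, with slope at most $\frac12$. So, given $Z>\tau$, the survival function of $X_s-u$ is concave on $[0,\frac14]$ with initial slope at most $-2$. Both properties survive mixing over $s$, and concavity implies log-concavity.

Hence the function $h$ representing $X_s$ equals $y$ up to $\tau$, and beyond $\tau$ it is concave with slope at most $\frac12$. Since $y^{-1}$ is concave on $(0,\infty)$ and has slope at most 2 beyond $u$, the function $\chi=h\circ y^{-1}$ is concave.

(b) Both $X_s-\min\{Y,u\}$ and $Y-X_s$ are nondecreasing in $Z$. If $b\ge\theta_1$, then (4) and (5) give $D(q)\ge K_u(\theta_1)>\rho+\epsilon$. So $b<\theta_1$, and (4) gives $D(q)\le K(b)$.

If $D(q)\ge\rho-\epsilon$, it follows that $b\ge\theta-O(\epsilon)$. On $\{Z>\tau\}$ we then have $q\ge e^{bu}/\mathbb Ee^{\theta_1Y}\gtrsim e^{\theta u}$. Since $\mathbb EB=e^{-\tau}/24$,

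$$\mathbb E[qB]\gtrsim e^{\theta y(\tau)-\tau}\ge\tau^{-O(1)}e^{-\tau/\gamma}.$$

Take $\tau=\gamma\iota-C_2\log\iota$ for a large constant $C_2$. ∎

### D.2 Proof of Theorem 4(b) and (c)

**The term $d\epsilon^{-\gamma}$.** Let $\mathcal W=[-1,1]^d$, and draw a hidden $\sigma\in\{\pm1\}^d$ uniformly. A sample is a pair $(Z,I)$, with $I$ independent and uniform on $\{1,\dots,d\}$. Its loss is $X_{s_I}$, where $s_i=(1+\sigma_iw_i)/2$. Assumptions 2 and 3 hold, and so does Assumption 1 when $d=1$.

By Lemma 5(b) and continuity, $X_0$ has a tilt $q$ with $D(q)=\rho$ and temperature above 1. By (7), it attains $\Phi(-\sigma)$. Using the same density at $w$ gives

$$\Phi(w)-\Phi(-\sigma)\ge\bar s\,\mathbb E[qB]\ge50\epsilon\bar s,\qquad\bar s=\frac1d\sum_is_i.$$

A sample reveals $\sigma_I$ only if $Z>\tau$. With at most $de^\tau/100$ samples, at least $0.9d$ signs remain unrevealed with probability at least $0.9$. These signs are independent of the output, so by symmetry $\bar s\ge0.45$ with conditional probability at least $1/2$. The algorithm therefore fails with probability at least $0.45$. Finally, $e^\tau=\widetilde\Omega(\epsilon^{-\gamma})$.

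**The term $\epsilon^{-2}$.** Let $\xi_0$ have the log-concave density $\cos^2(\pi x/2)$ on $[-1,1]$. It has a tilt of divergence $\rho$ at some positive temperature. Let $R$ be its mean under that tilt. Take $\xi=\xi_0\pm8\epsilon$ and $\ell(w,\xi)=w(\xi-R)$ on $[\frac12,1]$, adding unused coordinates if $d>1$.

For small $\lambda_0$ we have $\Phi(w)=\pm8\epsilon w-\lambda_0\rho$, so success identifies the sign. The square root of the density is Lipschitz, so the two laws have squared Hellinger distance $O(\epsilon^2)$. Distinguishing them takes $\Omega(\epsilon^{-2})$ samples. ∎

For the remark after Theorem 3, take $\ell=V+\frac12(1+Sw_I)V(1-V)$ on the cube. Here $V$ is an independent uniform variable on $[0,1]$, and $S$ is a sign with conditional mean $\delta\sigma_I$. The survival function is concave on $[0,1]$, as in Lemma 5(a), and $\mathbb E\ell=\mathrm{const}+\delta\langle\sigma,w\rangle/(12d)$. With $\delta$ a large multiple of $\epsilon$, this is the $d$-coin problem of Agarwal et al. (2012), which takes $\Omega(d/\delta^2)$ samples.

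### D.3 Proof of Theorem 4(a)

**Construction.** Let $a=50\epsilon$ and $n=\lfloor(40a)^{-2}\rfloor$. We build two instances, with $m=1$ in case I and $m=\lceil a^{-2}\rceil$ in case II. Draw uniformly random orthonormal vectors $e_{j,i}\in\mathbb R^d$ for $j\le n$ and $i\le m$. Let $\mathcal W$ be the unit ball, and put $z_{j,i}=\sqrt m\langle e_{j,i},w\rangle/a$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(z)=(\min\{1,z-1,19-z\})_+$. Then $0\le\psi\le17$, and $\psi(z)=z-\frac32$ on $[2,18]$. Let $\psi_0(z)=z$ in case I and $\psi_0=\psi$ in case II. Put $S_0=8$ and

$$S_j=\frac1m\sum_i\psi_0(z_{j,i}),\qquad r_j=\max_i\Big(\frac{S_{j-1}}2-1-z_{j,i}-\frac im\Big)_+,$$

$$s(w)=\frac{a\|r\|}{2\sqrt m},\qquad f(w)=-\frac{a^2}m\sum_{j,i}\psi(z_{j,i}).$$

The loss is $f(w)+X_{s(w)}$ in case I, and the deterministic function $f(w)+s(w)$ in case II. The oracle returns the subgradient of least norm.

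The function $f$ is 1-Lipschitz, 1-smooth and bounded by 1 in absolute value. The function $s$ is $\frac34$-Lipschitz with $s(0)\le\frac32a$, so $0\le s\le1$ on $\mathcal W$. In case I, $s$ is convex.

In case II, $s$ is a convex function of $(S,z)$ that is $a/(4\sqrt m)$-Lipschitz in $S$. Over a displacement $\Delta$, the map $w\mapsto S$ differs from its linearization by at most $\|\Delta\|^2/(2a^2)$. So $s$ is weakly convex with modulus $1/(4a\sqrt m)\le1$. Thus Assumption 1 holds up to constants. Assumption 2 holds by Lemma 5(a) in case I, and trivially in case II.

**Every $\epsilon$-stationary point has $S_n\ge8$.** Suppose $\operatorname{dist}(0,\hat\partial\bar F(w,\lambda))\le\epsilon$. In both cases $F=f(w)+\varphi(s(w),\lambda)$ with $\varphi$ smooth. We first show that

$$\partial_s\varphi\ge a\sqrt m/2.\tag{13}$$

In case II, $\partial_s\varphi=1$, so (13) holds. In case I, let $q$ be the $1/\lambda$-tilt of $X_{s(w)}$, so that $\partial_\lambda F=\rho-D(q)$ and $\partial_s\varphi=\mathbb E[qB]$. Increasing $\lambda$ is feasible, so $D(q)\le\rho+\epsilon$, and Lemma 5(b) gives $\lambda>1$. Then decreasing $\lambda$ is feasible too, so $D(q)\ge\rho-\epsilon$. Lemma 5(b) now gives (13).

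Assume $S_n<8$. For $\beta\in\mathbb R_+^n$, let $\Delta$ be the direction in the span of the $e_{j,i}$ that increases each $z_{j,i}$ at rate $\beta_j$. Then $\|\Delta\|=a\|\beta\|$. Along $\Delta$ we have $f'\le0$, and the expressions inside $r_j$ have derivative at most $\beta_{j-1}/2-\beta_j$, where $\beta_0=0$.

- If $r\ne0$, take $\beta=r$. The derivative of $\|r\|$ is at most $-\|r\|/2$, so $s'\le-\|\Delta\|/(4\sqrt m)$.
- If $r=0$, let $j$ be the first index with $S_j<8$. Since $r_j=0$, all $z_{j,i}$ are at least 2. Since $S_j<8$, at least half of them are at most 18. Take $\beta_k=2^{j-k}$ for $k\ge j$ and $\beta_k=0$ otherwise. Then $s'\le0$ and $f'\le-a^2/2\le-a\|\Delta\|/4$.

By (13), in both cases $F'\le-a\|\Delta\|/8$ along $\Delta$.

If $\|w\|=1$, we must make the direction feasible. Let $w^\flat$ be the point in the span of the $e_{j,i}$ whose coordinates are the $z_{j,i}$ clipped to $[0,20]$. Then $\|w^\flat\|\le20a\sqrt n\le\frac12$. On the segment from $w$ to $w^\flat$, the function $f$ is constant and $s$ is convex. (In case II, $S$ is constant there.)

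Under clipping, each $S_{j-1}$ either does not increase or becomes 0, and each $z_{j,i}$ either does not decrease or becomes 20. In the two exceptional cases the corresponding term of $r_j$ vanishes. Hence $s(w^\flat)\le s(w)$, and $F'\le0$ along $w^\flat-w$.

The direction $\Delta+3\|\Delta\|(w^\flat-w)$ points into the ball and has norm at most $6\|\Delta\|$. Directional derivatives of weakly convex functions are sublinear, so $F'\le-a\|\Delta\|/8$ along it. Thus, at interior and boundary points alike, every regular subgradient has norm at least $a/48>\epsilon$. This contradiction proves that $S_n\ge8$.

**The last block stays hidden.** We reveal the vectors in lexicographic order.

- In case I, reveal the next vector at each call whose sample has $Z>\tau$.
- In case II, reveal the next vector at every call. After $\lfloor m/10\rfloor$ calls in a block, reveal the rest of that block.

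Call a query *good* if $|z_{j,i}|<1/(2m)$ for every vector not revealed before it. Near a good query, the sampled loss depends only on the vectors revealed up to and including that call. To see this, note first that $\psi$ vanishes near each hidden coordinate. If $j$ is the first incomplete block, then $S_k\le1.7$ for $k\ge j$, so $r_k$ vanishes locally for $k>j$. Within $r_j$, the first hidden index dominates all later ones. In case I, the loss does not involve $s$ at all when $Z\le\tau$.

Now run the algorithm against a simulated oracle that deletes all terms involving hidden vectors. Treat the output, which we may assume has norm at most 2, as a final query. In this run, each query is determined by the previously revealed vectors and independent randomness. Given these, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-nm$. So a query fails to be good with probability at most

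$$2nm\exp\{-(d-nm)a^2/(32m^3)\}.$$

For $d$ a large enough polynomial in $1/\epsilon$, all queries are good with probability at least $0.9$. On this event the simulated and true runs coincide. If the last block is still entirely hidden, every point within $\epsilon$ of the output has $S_n\le\frac12+\epsilon/a<8$, and the algorithm fails.

In case I, $N$ calls reveal at most $2Ne^{-\tau}$ vectors in expectation. So the last block stays hidden with probability at least $0.9$ whenever $N\le ne^\tau/20=\widetilde\Omega(\epsilon^{-2-\gamma})$. In case II, it stays hidden for $(n-1)\lfloor m/10\rfloor=\Omega(\epsilon^{-4})$ calls. The two cases together give $\widetilde\Omega(\epsilon^{-2-\Gamma})$. ∎

### D.4 Proof of Proposition 1

Let $s=(1+\sigma w)/2$ on $[-1,1]$, with a hidden uniform sign $\sigma$. Both losses below reveal $\sigma$ only when $Z>\tau$. So with at most $e^\tau/100$ samples, the output has $s\ge\frac12$ with probability at least $0.45$.

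(a) Take $Y=Z$, $\tau=C/(2\lambda_0)-\frac14$ and $\ell=2\lambda_0X_s\in[0,C]$. Since $\mathbb Ee^{2X_0}\le4e^\tau$, the 2-tilt $q$ of $X_0$ is at least $e^\tau/4$ on $\{Z>\tau\}$. Hence $\mathbb E[qB]\ge1/96$. By the Gibbs variational formula, the objective gap is at least $2\lambda_0s\,\mathbb E[qB]$, which is at least $\lambda_0/96$ when $s\ge\frac12$.

(b) Take $\tau=\rho/(4\epsilon)$ and $\ell=s\,\mathbf 1\{Z>\tau\}$, so that $\min\Phi=0$. By convexity of the divergence, the mixture $(1-4\epsilon)P+4\epsilon P(\cdot\mid Z>\tau)$ has divergence at most $4\epsilon\tau=\rho$. Hence $\Phi(w)\ge4\epsilon s\ge2\epsilon$ when $s\ge\frac12$. ∎
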